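# A Short Proof That Regularized Maximum Diversification Is Efficient When the Bias Vanishes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Koné (2021) states that the maximum diversification portfolio, regularized by the ridge, spectral cut-off or Landweber–Fridman method, attains the optimal diversification ratio when $N/(\alpha\sqrt T)\to0$. Here $N$ is the number of assets, $T$ the sample size and $\alpha$ the tuning parameter. We give a short, elementary proof for all three methods under the same rate condition. We make explicit three conditions on which the original argument relies: control of the sampling error, which we obtain from fourth moments, a vanishing level of regularization, and a bounded optimal ratio. We also treat an unbounded optimal ratio, under a condition on the regularization bias. Examples show that the statement is false if no conditions are added to the printed ones.

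**Keywords:** portfolio selection; diversification ratio; spectral regularization

**JEL Classification:** G11; C13; C58

## 1. Introduction

Portfolio rules in the tradition of Markowitz (1952) require the inverse of a covariance matrix, which is hard to estimate when there are many assets. The maximum diversification rule of Choueifaty and Coignard (2008) is one of them. It was first studied without short sales (see also Choueifaty et al. 2013). Koné (2021) allows short sales and regularizes the inverse, as Carrasco and Noumon (2010) had done for mean-variance portfolios. The main result of Koné (2021), Proposition 1, says that the regularized portfolio attains the optimal diversification ratio in the limit if the average variance of the assets is bounded and $N/(\alpha\sqrt T)\to0$.

The only proof we know is the original one. It expands the numerator and denominator of the estimated weights separately, bounds the difference between the sample and population regularized inverses, invokes a theorem of Carrasco and Florens (2000), and then expands the portfolio variance. Its bound on the difference of inverses does not hold for the spectral cut-off, which is discontinuous.

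This paper avoids these steps. The diversification ratio ignores scale, so the denominator of the weights can be discarded. The loss is then controlled by a single squared distance, which we bound with one identity and one scalar inequality. The only probabilistic tool needed is the variance of a sample average.

The printed statement cannot be proved without additions, because it is false (Section 4.2). We prove it under conditions that the original proof uses without listing them: a sampling bound, a vanishing level of regularization, and a bounded optimal ratio. No lower bound on the eigenvalues, spectral gap or source condition is required. The same argument covers an unbounded optimal ratio when the bias is small relative to it.

The ingredients come from regularization theory. Our conditions on the damping function are standard (Vainikko and Veretennikov 1986; Engl et al. 1996; Bauer et al. 2007). From kernel regression we borrow the comparison with a population regularized solution, the separation of noise from residual, and the change from the population norm to the sample norm (Smale and Zhou 2007; Lin et al. 2020; Celisse and Wahl 2020). The use of nested markets with a bounded optimal ratio follows Chamberlain and Rothschild (1983), who consider the Sharpe ratio. Our contribution is to combine these devices into a short proof for the diversification ratio and to identify conditions under which the result holds.

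Section 2 sets out the model and Section 3 the estimators. Section 4 states and discusses the results, and Section 5 concludes. The whole proof of the main result is in Appendix A.

## 2. The Model

Consider a fixed sequence of risky assets. An investor with $T$ observations trades the first $N=N(T)$ of them, where $N(T)$ is nondecreasing and may tend to infinity. Their excess returns $r_t$ are independent and identically distributed over time, with mean $\mu$ and positive definite covariance matrix $\Sigma$. The vector $\sigma$ collects the volatilities $\sigma_i=\Sigma_{ii}^{1/2}$. All limits are taken as $T\to\infty$.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|v\|_\Sigma=(v'\Sigma v)^{1/2}$. The diversification ratio of a portfolio $w\in\mathbb R^N$ is

$$DR(w)=\frac{w'\sigma}{\|w\|_\Sigma},$$

with $DR(0)=0$. It is unchanged when $w$ is multiplied by a positive number. Put

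$$x=\Sigma^{-1}\sigma,\qquad D=\|x\|_\Sigma=(\sigma'\Sigma^{-1}\sigma)^{1/2}. \tag{1}$$

Since $w'\sigma=w'\Sigma x$, the Cauchy–Schwarz inequality gives $DR(w)\le D$, with equality exactly at the positive multiples of $x$. The maximum diversification portfolio is $\omega=x/D^2$, and $DR(\omega)=D$. A single asset has ratio one, so $D\ge1$. Adding assets cannot decrease $D$.

## 3. The Regularized Portfolio

Let $\hat\Sigma=T^{-1}\sum_t(r_t-\bar r)(r_t-\bar r)'$, let $\hat\lambda_1$ be its largest eigenvalue, and let $\hat\sigma_i=\hat\Sigma_{ii}^{1/2}$. Given a deterministic tuning parameter $\alpha=\alpha(T)>0$ and a damping function $q=q(\alpha,\lambda)$, the regularized inverse is $\hat\Sigma^\alpha=g(\hat\Sigma)$. Here $g(\lambda)=q(\alpha,\lambda)/\lambda$, extended to $\lambda=0$ by its right limit. The regularized portfolio is

$$\hat\omega_\alpha=\frac{\hat\Sigma^\alpha\hat\sigma}{\hat\sigma'\hat\Sigma^\alpha\hat\sigma}, \tag{2}$$

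and is set to zero if the denominator vanishes.

Each of the three schemes has a *regularization level* $a>0$ such that

$$0\le q\le1,\qquad q\le\lambda/a,\qquad \lambda(1-q)\le a\qquad\text{for }0\le\lambda\le\hat\lambda_1. \tag{3}$$

### 3.1. Tikhonov Regularization (TH)

The ridge scheme has $q=\lambda/(\lambda+\alpha)$. It satisfies (3) with $a=\alpha$.

### 3.2. Spectral Cut-Off (SC)

Here $q=\mathbf 1\{\lambda\ge\alpha\}$, and (3) again holds with $a=\alpha$.

### 3.3. Landweber–Fridman Regularization (LF)

Here $q=1-(1-c\lambda)^{1/\alpha}$, where $\alpha\le1$ and the step size $0<c<1/\hat\lambda_1$ may depend on $T$ and on the data. Take $a=\alpha/c$. Bernoulli's inequality gives $q\le\lambda/a$, and $\lambda(1-q)\le\lambda e^{-\lambda/a}\le a$.

## 4. Asymptotic Properties of the Regularized Portfolio

### 4.1. Efficiency

We use the trace assumption of Koné (2021) and its counterpart for fourth moments.

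**Assumption A.** $\operatorname{tr}\Sigma=O(N)$.

**Assumption M.** $\sum_{i\le N}m_i=O(N)$, where $m_i=\{E(r_{it}-\mu_i)^4\}^{1/2}$.

Assumption M implies Assumption A. The two are equivalent when the kurtoses of the assets are uniformly bounded, as they are for Gaussian returns.

For all three schemes, we measure the regularization bias by

$$b(a)=\sigma'\Sigma^{-1}\sigma-\sigma'(\Sigma+aI)^{-1}\sigma=\sum_j\frac{a}{\lambda_j+a}\,\frac{(u_j'\sigma)^2}{\lambda_j}, \tag{4}$$

where $\lambda_j$ and $u_j$ are the eigenvalues and orthonormal eigenvectors of $\Sigma$.

**Proposition 1.** *Suppose that Assumptions A and M hold and that $N/(\alpha\sqrt T)\to0$. Let $\hat\omega_\alpha$ be the TH, SC or LF portfolio, with level $a$.*

*(i) If $a\to_p0$ and $DR(\omega)$ is bounded, then*

$$DR(\hat\omega_\alpha)-DR(\omega)\to_p0. \tag{5}$$

*(ii) Whether or not $DR(\omega)$ is bounded, $b(a)/D^2\to_p0$ implies $DR(\hat\omega_\alpha)/DR(\omega)\to_p1$, and $b(a)/D\to_p0$ implies (5).*

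**Proof.** See Appendix A.

**Comment on Proposition 1.** Part (i) is the proposition of Koné (2021) with its tacit conditions written out. Each corresponds to a step of the original proof.

1. That proof uses the rates $\|\hat\Sigma-\Sigma\|=O_p(N/\sqrt T)$ and $\|\hat\sigma-\sigma\|^2=O_p(N/T)$. We use Assumption M only to show that both quantities are $O_p(N/\sqrt T)$. One may therefore assume the original rates in place of Assumption M.
2. It lets $\alpha\to0$ in order to replace the regularized inverse by $\Sigma^{-1}$. For TH and SC, this is our condition $a\to0$. For LF, the damping disappears when $\alpha/c\to0$, which is the same condition if $c$ stays away from zero.
3. It deduces the conclusion from $\hat\omega_\alpha'\Sigma\hat\omega_\alpha=\omega'\Sigma\omega+o_p(1)$. Since $\omega'\Sigma\omega=D^{-2}$, this step needs $D$ to be bounded. That is also exactly the case in which $DR(\omega)$ has a finite limit.

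Part (ii) goes beyond this case. Suppose, for instance, that the eigenvalues of $\Sigma$ are at least a fixed $\ell>0$, as in a factor model with uncorrelated idiosyncratic terms whose variances are bounded below. Then $b(a)\le aD^2/\ell$ by (4), and $D^2\le\operatorname{tr}\Sigma/\ell=O(N)$. Hence $a\to_p0$ gives $DR(\hat\omega_\alpha)/DR(\omega)\to_p1$, and $a\sqrt N\to_p0$ gives (5).

The appendix of Koné (2021) applies the damping function to $\hat\Sigma/N$ instead of $\hat\Sigma$. For TH and SC this changes the level to $a=N\alpha$. Proposition 1 and its proof hold for that level too.

### 4.2. The Role of the Conditions

Nothing in this subsection is used to prove Proposition 1.

The rate condition cannot distinguish $\alpha$ from a constant multiple of $\alpha$. The next result shows that a theorem covering SC at all such multiples must imply the first bias condition of part (ii).

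**Proposition 2.** *Suppose that Assumptions A and M hold and that $N/(\alpha\sqrt T)\to0$. The SC portfolios satisfy $DR(\hat\omega_{K\alpha})/DR(\omega)\to_p1$ for every fixed $K>1$ if and only if $b(\alpha)/D^2\to0$.*

**Proof.** See Appendix B.

We do not claim that $b(a)/D\to_p0$ is necessary for (5). However, each example below satisfies Assumption A and $N/(\alpha\sqrt T)\to0$, and in each the conclusion fails both as a difference and as a ratio. In Examples 2–4 we take $N=\lfloor T^{1/6}\rfloor$. Appendix C gives the verifications.

**Example 1 (fixed $\alpha$).** Returns are Gaussian, $N=2$, $\Sigma=\operatorname{diag}(1,4)$, and $\alpha$ is constant. Then TH is inefficient.

**Example 2 ($\alpha\to0$ but $a\not\to0$).** Returns are Gaussian with unit variances. Asset 1 is independent of the others, which have pairwise correlation $1/2$. Then $D\to\sqrt3$, but LF with $\alpha=N^{-1/2}$ and $c=1/N$ has ratio at most $\sqrt2+o_p(1)$.

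**Example 3 (unbounded $D$).** Returns are independent Gaussian with $\sigma_i=2^{-i}$, and $\alpha=1/N$, $c=1$. Then $a\to0$ and $D=\sqrt N$, but all three schemes have ratio $O_p(\sqrt{\log N})$.

**Example 4 (failure of Assumption M).** Returns are independent across assets. The return on asset $i$ equals $\pm2^{i/2}$ with probability $2^{-i-1}$ each, and zero otherwise. With $\alpha=1/N$ we have $D=\sqrt N$ and $b(\alpha)/D\to0$, but TH and SC have ratio $O_p(\sqrt{\log N})$.

## 5. Conclusions

Under a fourth-moment assumption and $N/(\alpha\sqrt T)\to0$, one deterministic inequality reduces the efficiency of all three regularized portfolios to a bound on the bias $b(a)$. When the optimal diversification ratio is bounded, this bias vanishes with the regularization level. When it is unbounded, a further condition is needed. We have not studied the data-driven choice of $\alpha$ proposed by Koné (2021).

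## Appendix A. Proof of Proposition 1

Write

$$G=\hat\Sigma^\alpha,\qquad y=G\hat\sigma,\qquad z=(\Sigma+aI)^{-1}\sigma,\qquad \Delta=\|\hat\Sigma-\Sigma\|+\|\hat\sigma-\sigma\|^2.$$

The function $\|v-x\|_\Sigma^2+a\|v\|^2=D^2-2v'\sigma+v'(\Sigma+aI)v$ is minimized at $v=z$. Therefore

$$b(a)=\|z-x\|_\Sigma^2+a\|z\|^2=\min_v\left\{\|v-x\|_\Sigma^2+a\|v\|^2\right\}. \tag{A1}$$

**Step 1: A deterministic bound.** We show that $\Delta\le a$ implies

$$\|y-x\|_\Sigma^2\le21\,\{b(a)+\Delta/a\}. \tag{A2}$$

Since $\sigma=(\Sigma+aI)z$, we have the identity

$$y-z=G\left[\hat\sigma-\sigma+(\Sigma-\hat\Sigma+aI)z\right]-(I-G\hat\Sigma)z. \tag{A3}$$

By (3), both $G$ and $(I-G\hat\Sigma)/a$ have the form $h(\hat\Sigma)$ with $0\le h(\lambda)\le1/\max(\lambda,a)$. Any such $h$ satisfies $(\lambda+a)h(\lambda)^2\le2/a$. Also, $\Delta\le a$ gives $\Sigma\preceq\hat\Sigma+aI$. Hence, for every $v$,

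$$\|h(\hat\Sigma)v\|_\Sigma^2\le v'h(\hat\Sigma)(\hat\Sigma+aI)h(\hat\Sigma)v\le\frac2a\|v\|^2.$$

The bracket in (A3) has norm at most $\sqrt\Delta+2a\|z\|$. Applying the last display to both terms of (A3) gives

$$\|y-x\|_\Sigma\le\|z-x\|_\Sigma+\sqrt{2/a}\,\left(3a\|z\|+\sqrt\Delta\right).$$

By the Cauchy–Schwarz inequality, the square of the right side is at most

$$(1+18+2)\left(\|z-x\|_\Sigma^2+a\|z\|^2+\Delta/a\right).$$

In view of (A1), this is (A2).

**Step 2: The sampling error.** Let $\xi_t=r_t-\mu$ and $W=T^{-1}\sum_t\xi_t\xi_t'-\Sigma$. Then $\hat\Sigma-\Sigma=W-\bar\xi\bar\xi'$, and

$$EW_{ij}^2\le\frac{E\xi_{it}^2\xi_{jt}^2}{T}\le\frac{m_im_j}{T},\qquad E\|\bar\xi\|^2=\frac{\operatorname{tr}\Sigma}{T}.$$

Since $(\hat\sigma_i-\sigma_i)^2\le|\hat\sigma_i^2-\sigma_i^2|\le|W_{ii}|+\bar\xi_i^2$, we obtain

$$E\Delta\le E\Big(\sum_{i,j}W_{ij}^2\Big)^{1/2}+\sum_iE|W_{ii}|+2E\|\bar\xi\|^2\le\frac{2\sum_im_i}{\sqrt T}+\frac{2\operatorname{tr}\Sigma}{T}=O\Big(\frac N{\sqrt T}\Big).$$

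Moreover, $\alpha/a=O_p(1)$. This is immediate for TH and SC. For LF it follows from $c<1/\hat\lambda_1\le1/\hat\sigma_1^2$ and $\hat\sigma_1^2\to_p\sigma_1^2>0$. By Markov's inequality,

$$\Delta/a=O_p\Big(\frac N{\alpha\sqrt T}\Big)=o_p(1). \tag{A4}$$

**Step 3: Part (ii).** Suppose that $b(a)/D^2\to_p0$. As $D\ge1$, this holds under either hypothesis of part (ii). By (A4), with probability tending to one, (A2) holds and its right side is less than $D^2$. On that event,

$$\|y\|_\Sigma^2-2y'\sigma+D^2=\|y-x\|_\Sigma^2<D^2,$$

so $y'\sigma>0$. In particular $y\ne0$, and $\hat\sigma'G\hat\sigma>0$ because $G$ is positive semidefinite. Thus $d=DR(\hat\omega_\alpha)=DR(y)$ lies in $(0,D]$, and

$$\|y-x\|_\Sigma^2=(\|y\|_\Sigma-d)^2+D^2-d^2\ge D(D-d).$$

Together with (A2), this gives

$$0\le DR(\omega)-DR(\hat\omega_\alpha)\le\frac{21\,\{b(a)+\Delta/a\}}{D}. \tag{A5}$$

Both assertions of part (ii) follow from (A4), (A5) and $D\ge1$.

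**Step 4: Part (i).** For $n\le N$, let $x_n$ and $D_n$ be the quantities (1) for the first $n$ assets, with $x_n$ padded by zeros. Then $x_n'\Sigma x_n=x_n'\sigma=D_n^2$. Taking $v=x_n$ in (A1) gives

$$b(a)\le D^2-D_n^2+a\|x_n\|^2.$$

Let $\varepsilon>0$. Since $D$ is nondecreasing in $T$ and bounded, we can fix $n=N(T_0)$ such that $D^2-D_n^2\le\varepsilon$ for all $T\ge T_0$. As $a\to_p0$, we get $b(a)\le\varepsilon+o_p(1)$. Hence $b(a)\to_p0$, and part (ii) gives (5). ∎

## Appendix B. Proof of Proposition 2

By (4), $b(K\alpha)\le Kb(\alpha)$, so sufficiency follows from Proposition 1(ii).

For necessity, note that $w=\hat\omega_{K\alpha}$ lies in the span of the eigenvectors of $\hat\Sigma$ with eigenvalues at least $K\alpha$. By (A4), $\Delta\le\alpha$ with probability tending to one. On that event $\|w\|_\Sigma^2\ge(K-1)\alpha\|w\|^2$, and the Cauchy–Schwarz inequality gives

$$(w'\sigma)^2\le w'(\Sigma+\alpha I)w\cdot\sigma'(\Sigma+\alpha I)^{-1}\sigma\le\frac K{K-1}\,\|w\|_\Sigma^2\,\{D^2-b(\alpha)\}.$$

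If $DR(w)/D\to_p1$, it follows that $\limsup b(\alpha)/D^2\le1/K$. Now let $K\to\infty$. ∎

## Appendix C. Verification of the Examples

**Example 1.** The vector $\hat\Sigma^\alpha\hat\sigma$ converges in probability to $(1/(1+\alpha),\,2/(4+\alpha))'$, which is not a multiple of $x=(1,1/2)'$.

**Examples 2 and 3.** In both examples $\Delta\to_p0$ by Step 2. The largest eigenvalue of $\Sigma$ is $N/2$ in Example 2 and $1/4$ in Example 3. The stated step sizes are therefore admissible with probability tending to one, and any admissible step may be used otherwise.

By (3), $(\lambda-a)/\hat\lambda_1^2\le g(\lambda)\le1/a$ on $[0,\hat\lambda_1]$. Thus

$$\|\hat\omega_\alpha\|^2\le\frac1{a\,\hat\sigma'G\hat\sigma},\qquad \hat\sigma'G\hat\sigma\ge\frac{\hat\sigma'\hat\Sigma\hat\sigma-a\|\hat\sigma\|^2}{\hat\lambda_1^2}.$$

The last fraction tends in probability to $2$ in Example 2 and to $16/15$ in Example 3. Since $\hat\omega_\alpha'\hat\sigma=1$ with probability tending to one, it follows that

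$$\|\hat\omega_\alpha\|=O_p(a^{-1/2}),\qquad \hat\omega_\alpha'\sigma=1+O_p\big(\sqrt{\Delta/a}\big)\to_p1.$$

In Example 2, $a=\sqrt N$. The weight on asset 1 therefore tends to zero, and the sum $s$ of the other weights tends to one. The portfolio variance is at least $s^2/2$, so $DR(\hat\omega_\alpha)\le\sqrt2+o_p(1)$. On the other hand, $D^2=1+2(N-1)/N\to3$.

In Example 3, $a=1/N$. Splitting the sum $\hat\omega_\alpha'\sigma$ after $k=\lceil\log_2N\rceil$ terms gives

$$\hat\omega_\alpha'\sigma\le\sqrt k\,\|\hat\omega_\alpha\|_\Sigma+2^{-k}\|\hat\omega_\alpha\|=\sqrt k\,\|\hat\omega_\alpha\|_\Sigma+o_p(1).$$

Hence $DR(\hat\omega_\alpha)\le(1+o_p(1))\sqrt k$.

**Example 4.** Here $\Sigma=I$, so $b(\alpha)/D\le\alpha\sqrt N\to0$. Let $k=\lceil2\log_2T\rceil$. With probability at least $1-T2^{-k}\ge1-1/T$, every observed return on every asset $i>k$ is zero. These assets then receive zero weight, and $|DR(\hat\omega_\alpha)|\le\sqrt k$.
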